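# Entangled Auxiliary States for State-Based Classical Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based classical shadows (Brakerski, Magrafta and Solomon, 2025) measure each copy of an unknown $n$-qubit state in the Bell basis, jointly with an auxiliary state prepared offline. We ask what is gained by preparing the auxiliary registers of *all* copies in one entangled state. This leaves the online circuit unchanged, but makes the measurement collective.

For two basic tasks, nothing is gained in the worst case. Let $d=2^n$ and let the accuracy $\gamma$ be below a small constant. Tomography takes $\Theta(d^3/\gamma^2)$ copies. Estimating $M$ observables with $\operatorname{Tr}(O^2)\le B$ takes $\Theta(B\log M/\gamma^2)$ copies, for $B$ a power of two in $[4,d]$ and $2\le M\le e^{B^2/7}$. We also determine how much feed-forward of the Bell outcomes overcomes the tomography bound at small constant accuracy. Using $d^{3-\Omega(1)}$ copies requires $\Omega(nd^2)$ bits, while $O(nd^2)$ bits give the optimal $O(d^2)$ copies. The same lower bound applies to the $T$-count of non-adaptive Clifford+$T$ circuits with arbitrary ancilla states.

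For coarse estimates of Pauli observables, the gain is exponential. A random stabilizer state on $O(n)$ registers estimates all $4^n$ Pauli expectations within $0.78$, with no adaptivity but with exponential-time decoding. Any error below $1$ requires exponentially many copies if the auxiliary state is a product of blocks of at most $n/2$ registers.

## 1 Introduction

The cost of learning a quantum state depends on whether its copies can be measured together. Tomography of a $d$-dimensional state to error $\gamma$ in trace norm takes $O(d^2/\gamma^2)$ copies with a collective measurement [OW16] (see also [HHJ+17]). It takes $\Theta(d^3/\gamma^2)$ copies when they are measured one at a time [CHL+23]. Testing whether a state is maximally mixed shows a similar gap, $d/\gamma^2$ against $d^{3/2}/\gamma^2$ [OW15, BCL20]. For estimating many observables the gap can be exponential [Aar18, CCHL21].

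Collective measurements usually require storing the copies and computing on them coherently. Classical shadows [HKP20] avoid this by turning each copy into a classical record. Brakerski, Magrafta and Solomon [BMS25] showed that this takes very little interaction with the copy. It suffices to measure it in the Bell basis together with an auxiliary state, which can be prepared in advance and with as much care as one likes. In their work, and in the fixed-state variant of [WZ26], each copy gets its own independent auxiliary state.

Nothing in the online circuit requires this independence. If the auxiliary registers of two copies are maximally entangled, the two Bell measurements amount to a Bell measurement of $\rho\otimes\rho$. This estimates the purity of $\rho$ to constant accuracy from constantly many copies, which single-copy measurements cannot do [CCHL21]. We may equally well entangle all $N$ auxiliary registers, while each copy is still measured on arrival. We therefore ask:

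> *Can the advantage of collective measurements be prepared offline, inside the auxiliary state?*

The strongest related lower bounds that we know of limit the number $t$ of copies measured together [CLL24, KLMR26, WC26]. For tomography they give $\Omega(d^3/(\sqrt t\,\gamma^2))$, which does not exceed the collective rate once $t\ge d^2$. Our setting is incomparable with theirs: the interaction with each copy is fixed, but $t$ is unbounded.

### 1.1 Our Results: Entangled Auxiliary States

We show that independent auxiliary states are optimal, up to constants, for tomography and for estimating general observables (Theorems 3.1 and 3.2). The latter holds even if the auxiliary state is designed for the observables in question. Mixedness testing likewise cannot beat the single-copy rate (Theorem 3.3). These are worst-case statements over mixed input states, for $\gamma\le 2^{-9}$.

The first two proofs take a cryptographic view. An entangled auxiliary state is no stronger than a party that receives every copy under an independent quantum one-time pad and must measure before learning the pads. Since the pads are independent, a bound on the moments of the likelihood ratio for one copy extends to all copies. This step is a special case of King's multiplicativity theorem [Kin03], and is related to the additivity of accessible information [DLT02]. We apply it to random-sign perturbations of the maximally mixed state, of the kind used in [LA24]. The testing bound also uses monogamy of entanglement.

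**The Feed-Forward Setting.** If all Bell outcomes are fed forward to the auxiliary system, the copies can be teleported into it and measured collectively. We interpolate by allowing $k$ bits of feed-forward. At small constant accuracy, tomography has a threshold at $k=\Theta(nd^2)$. With $o(nd^2)$ bits it needs $d^{3-o(1)}$ copies, and with $O(nd^2)$ bits it needs only $O(d^2)$.

Standard Pauli-frame tracking [GC99, Chi05] turns this into a circuit lower bound. Any polynomial improvement over $d^3$ copies needs $\Omega(nd^2)$ non-Clifford single-qubit gates or adaptively used measurement outcomes, even when magic states are free (Corollary 3.5).

**Pauli Observables.** The magnitudes of all Pauli expectations can be learned from Bell measurements on pairs of copies. Standard methods then obtain the signs by keeping copies in quantum memory [HKP21] or by choosing measurements adaptively [KGKB25, CGY24]. Non-adaptive two-copy measurements need exponentially many copies [CGZ24].

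We construct an auxiliary stabilizer state that gives the value, including the sign, of every Pauli expectation of magnitude at least $0.78$ (Theorem 3.4). The sign of $\operatorname{Tr}(Q\rho)$ is visible in a product of $Q$ over an odd number of copies. We choose a different odd set for each $Q$, so that all these products commute. This is possible because the Pauli anticommutation graph has an orthogonal representation of dimension $2n+1$ over $\mathbb F_2$ [Pee96]. A self-orthogonal code, as in [CS96], then protects the products against the randomness of the individual outcomes.

**Other Future Directions.** We do not know whether polynomially many copies suffice, without feed-forward, for Pauli expectations at every constant accuracy. Our feed-forward threshold is tight only for constant $\gamma$. Finally, our hard instances are mixed, so we leave open whether the collective advantage for shadows of pure states [GPS24] can be prepared offline.

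## 2 Preliminaries

### 2.1 General Quantum Notations

A *register* consists of $n$ qubits, and $d=2^n$. We identify $\mathcal P=\{I,X,Y,Z\}^{\otimes n}$ with $\mathbb F_2^{2n}$, so that addition is multiplication up to phase. The symplectic form $[P,Q]$ is $0$ if $P,Q$ commute and $1$ otherwise. Every state $\omega$ of one register satisfies $\sum_Q\operatorname{Tr}(Q\omega)^2=d\operatorname{Tr}(\omega^2)\le d$.

For $S\subseteq[N]$, the operator $Q^S$ applies $Q$ to each register in $S$. We identify $S$ with its indicator vector in $\mathbb F_2^N$. Matrix norms are Schatten norms. Norms of functions on $\mathcal P^N$ are taken with respect to the uniform distribution. The binary entropy function is $h$.

### 2.2 The Bell Measurement

Let $|\Phi\rangle=d^{-1/2}\sum_x|x,x\rangle$ and $|\Phi_P\rangle=(P\otimes I)|\Phi\rangle$. The Bell measurement is the measurement in this basis. We use four standard facts.

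1. $(Q\otimes Q^T)|\Phi_P\rangle=(-1)^{[P,Q]}|\Phi_P\rangle$, and $Q^T=\pm Q$.
2. Applying $R\in\mathcal P$ to the first register before the measurement only relabels the outcome, by adding $R$.
3. If $\rho$ is measured together with half of $|\Phi\rangle$, the outcome $P$ is uniform and the other half holds $P\rho P$.
4. If $\Pi$ and $\Pi'$ project onto Bell states of two register pairs that share exactly one register, then $\|\Pi\Pi'\|_\infty=1/d$.

For a state $\omega$ of $N$ registers and $\mathbf P\in\mathcal P^N$, write $\rho_{\mathbf P}=\bigotimes_iP_i\rho P_i$ and define

$$
f_{\omega,\rho}(\mathbf P)=d^N\operatorname{Tr}(\omega\rho_{\mathbf P})
=\sum_{\mathbf Q\in\mathcal P^N}\operatorname{Tr}(\omega\mathbf Q)\prod_{i=1}^N\operatorname{Tr}(Q_i\rho)(-1)^{[P_i,Q_i]}. \tag{1}
$$

Here $\mathbf Q$ also denotes $\bigotimes_iQ_i$. Suppose $N$ copies of $\rho$ are Bell-measured against the registers of a state $\zeta$. The outcome then has density $f_{\zeta^T,\rho}$ with respect to the uniform distribution.

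### 2.3 Learning Tasks

*Estimating* $O_1,\dots,O_M$ means outputting all the values $\operatorname{Tr}(O_j\rho)$ within $\gamma$. *Tomography* means outputting $\sigma$ with $\|\sigma-\rho\|_1\le\gamma$. *Mixedness testing* means deciding whether $\rho=I/d$ or $\|\rho-I/d\|_1\ge\gamma$. Unless stated otherwise, the success probability must be at least $2/3$ on every input.

## 3 Classical Shadows with Entangled Auxiliary States

An *offline protocol* on $N$ copies proceeds as follows.

1. Sample a classical key $\kappa$ and prepare an arbitrary state $\zeta_\kappa$ of $N$ registers.
2. For each $i$, Bell-measure the $i$th copy of $\rho$ together with the $i$th register.
3. Compute the output from $\kappa$ and the outcomes.

We call it an *$\ell$-block* protocol if every $\zeta_\kappa$ is a tensor product of states on at most $\ell$ registers each. The scheme of [BMS25] has $\ell=1$.

To model feed-forward, we separate the *client*, who holds the copies, from the *server*, who has an unbounded quantum computer. An *$(N,k)$-protocol* interleaves three kinds of steps.

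- The server hands over a register, possibly entangled with its memory. The client Bell-measures it with a fresh copy and keeps the outcome. This happens $N$ times.
- The server sends a classical message.
- The client sends one bit, which may depend on everything she has seen. This happens at most $k$ times.

The messages so far determine which step comes next, and there are finitely many possible transcripts. The client produces the output. If $k=0$, the server can finish its work before the first copy arrives, so $(N,0)$-protocols are offline protocols.

Below, $c,C>0$ are universal constants, and

$$g_\gamma(x)=\frac{e^{-C\gamma x}}{1+x}.$$

In particular $g_\gamma(0)=1$.

**Theorem 3.1 (Shadow Estimation).** *Let $B$ be a power of two with $4\le B\le d$, let $2\le M\le e^{B^2/7}$, and let $0<\gamma\le2^{-9}$. There are $M$ observables with $\|O_j\|_\infty\le1$ and $\operatorname{Tr}(O_j^2)\le B$ such that every $(N,k)$-protocol that estimates them has*

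$$N\ge c\,\frac{B\ln M}{\gamma^2}\;g_\gamma\!\left(\frac{k}{\ln M}\right).$$

*The protocol may depend on the observables. For $k=0$, a $1$-block protocol attains the bound up to a constant, for all observables with $\operatorname{Tr}(O_j^2)\le B$.*

**Theorem 3.2 (Tomography).** *Let $n\ge2$ and $0<\gamma\le2^{-9}$. Every $(N,k)$-protocol for tomography has*

$$N\ge c\,\frac{d^3}{\gamma^2}\;g_\gamma\!\left(\frac{k}{d^2}\right).$$

*For $k=0$, a $1$-block protocol attains the bound up to a constant. For fixed $\gamma$ and fixed $\eta>0$, achieving $N\le d^{3-\eta}$ requires $k=\Omega(nd^2)$, while $k=O(nd^2)$ suffices for $N=O(d^2)$.*

**Theorem 3.3 (Mixedness Testing).** *Let $n\ge2$ and $0<\gamma\le2^{-9}$. Every offline protocol for mixedness testing has $N\ge c\,d^{3/2}/\gamma^2$.*

Let $\theta_*=0.7799\ldots$ be the positive solution of $h\big((1-\theta_*)/2\big)=1/2$.

**Theorem 3.4 (Large Pauli Expectations).**

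*(a) Fix $\theta\in(\theta_*,1)$ and let $\gamma,\delta\in(0,1)$. There is an offline protocol with $N=O_\theta\big((n+\log(1/\delta))/\gamma^2\big)$ such that, for every $\rho$, the following holds with probability at least $1-\delta$. For every $Q\in\mathcal P$, it either outputs $\operatorname{Tr}(Q\rho)$ within $\gamma$ or correctly reports that $|\operatorname{Tr}(Q\rho)|<\theta$. The auxiliary state is a stabilizer state that can be sampled and prepared in time $\mathrm{poly}(N)$.*

*(b) Suppose an $\ell$-block protocol estimates $\operatorname{Tr}(Q\rho)$ with error less than $1$, with probability at least $2/3$ for each $\rho$ and each $Q$. Then $N\ge\frac13\,2^{(n-\ell)/2}$.*

Take $\theta=0.78$ in (a), and output $0$ whenever the protocol reports a small value. This estimates all Pauli expectations within $0.78$ from $O(n)$ copies. By (b), blocks of $n-O(\log n)$ registers are necessary for any polynomial number of copies. The decoder in (a) uses exhaustive search.

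**Corollary 3.5 (Circuits).** *Consider a circuit on $N$ copies and an arbitrary ancilla state, followed by classical post-processing. It uses Clifford gates, standard-basis measurements and at most $t$ other single-qubit gates. At most $u$ measurement outcomes are used to choose later operations. Fix $\gamma\le2^{-9}$ and $\eta>0$. If the circuit performs tomography with $N\le d^{3-\eta}$, then $t+u=\Omega(nd^2)$.*

The theorems are proved in Section 4.4 and the corollary in Appendix A.

## 4 Analysis

Our main tool bounds how well a protocol can identify a state whose Pauli coefficients are all small.

**Proposition 4.1 (Sample Bound).** *Let $\rho_s$ be drawn from a finite distribution of states satisfying $\|d\rho_s-I\|_\infty\le b$ and $|\operatorname{Tr}(Q\rho_s)|\le\lambda$ for all $Q\ne I$. Consider a task in which each fixed output is correct with probability at most $1/L$ over $s$, where $L\ge2$. If an $(N,k)$-protocol succeeds with probability at least $2/3$, then*

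$$N\ge\frac{\ln L}{7p\,e^{pb}\,d\lambda^2},\qquad\text{where } p=4+\frac{14k}{\ln L}.$$

The proof relies on the following proposition. Let $m_p(\rho)$ be the maximum of $\mathbb E_P\,f_{\omega,\rho}(P)^p$ over states $\omega$ of one register.

**Proposition 4.2 (Moment Bound).** *For $p\ge1$, every state $\rho$ and every state $\omega$ of $N$ registers,*

$$\mathbb E_{\mathbf P}\,f_{\omega,\rho}(\mathbf P)^p\le m_p(\rho)^N .$$

*If $\rho$ obeys the two bounds in Proposition 4.1, then $m_2(\rho)\le1+d\lambda^2$ and $m_p(\rho)\le1+\frac12p^2e^{pb}d\lambda^2$.*

*Proof of Proposition 4.2.* Fix $\mathbf P'=(P_2,\dots,P_N)$. The operator

$$A=d^{N-1}\operatorname{Tr}_{2,\dots,N}\big[\omega\,(I\otimes\rho_{\mathbf P'})\big]$$

is positive semidefinite. Its trace is $f_{\omega',\rho}(\mathbf P')$, where $\omega'=\operatorname{Tr}_1\omega$. Since $f_{\omega,\rho}(\mathbf P)=d\operatorname{Tr}(AP_1\rho P_1)$, we get

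$$\mathbb E_{P_1}f_{\omega,\rho}(\mathbf P)^p\le m_p(\rho)\,f_{\omega',\rho}(\mathbf P')^p.$$

The first claim follows by induction.

For one register write $f_{\omega,\rho}=1+\xi$, so that $|\xi|\le b$. By (1) and Parseval's identity, $\mathbb E\xi=0$ and

$$\mathbb E\xi^2=\sum_{Q\ne I}\operatorname{Tr}(Q\omega)^2\operatorname{Tr}(Q\rho)^2\le d\lambda^2 .$$

This bounds $m_2$. For general $p$, since $1+\xi\ge0$, we have $(1+\xi)^p\le e^{p\xi}\le1+p\xi+\frac12p^2e^{pb}\xi^2$. ∎

*Proof of Proposition 4.1.* We may assume that the client is deterministic and sends exactly $k$ bits.

We first move the copies to the server. The client samples a uniform $\mathbf P\in\mathcal P^N$, and the server receives $\rho_{\mathbf P}$. Instead of handing over its $i$th register, the server Bell-measures it with the $i$th padded copy and reports the outcome $R_i$. The client uses $R_i+P_i$ as her outcome. By Fact 2, the output distribution is unchanged.

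Let $\tau$ be the full transcript of this protocol. It determines the server's operations and their outcomes, so

$$\Pr[\tau\mid\mathbf P]=a_\tau(\mathbf P)\operatorname{Tr}(E_\tau\rho_{\mathbf P}).$$

Here $E_\tau\succeq0$, and $a_\tau(\mathbf P)\in\{0,1\}$ indicates that the client would send the bits recorded in $\tau$. If we hard-wire any $k$-bit string as the client's messages, the server performs a complete measurement. Hence $\sum_\tau E_\tau=2^kI$.

Discard the zero terms and write $E_\tau=d^Nw_\tau\omega_\tau$, where $\omega_\tau$ is a state. Then $\sum_\tau w_\tau=2^k$. On input $I/d$, the pair $(\mathbf P,\tau)$ has distribution

$$q(\mathbf P,\tau)=d^{-2N}a_\tau(\mathbf P)\,w_\tau .$$

On input $\rho_s$, it has density $F_s=f_{\omega_\tau,\rho_s}(\mathbf P)$ with respect to $q$. Let $m=\max_sm_p(\rho_s)$. Using $a_\tau\le1$ and Proposition 4.2,

$$\mathbb E_qF_s^p\le\sum_\tau w_\tau\,\mathbb E_{\mathbf P}f_{\omega_\tau,\rho_s}(\mathbf P)^p\le2^km^N. \tag{2}$$

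Under $q$, the output is independent of $s$. Hölder's inequality therefore gives

$$\tfrac23\le\mathbb E_s\mathbb E_q\big[F_s\cdot\mathbf 1_{\text{correct}}\big]\le(2^km^N)^{1/p}L^{-(p-1)/p}.$$

Since $p\ge4$ and $L\ge2$, taking logarithms yields

$$k\ln2+N\ln m\ge(p-1)\ln L-p\ln\tfrac32\ge\tfrac p7\ln L .$$

Our choice of $p$ ensures $k\le\frac p{14}\ln L$. Thus $N\ln m\ge\frac p{14}\ln L$, and the bound $\ln m\le\frac12p^2e^{pb}d\lambda^2$ completes the proof. ∎

**Remark 1 (Adaptivity Without Memory).** Split a protocol into stages with prescribed budgets $(N_j,k_j)$. Between stages, let the server discard its quantum memory and learn everything the client knows, free of charge. The likelihood ratio is then a product over the stages, and (2) applies to each factor conditioned on the past. So Proposition 4.1 and the lower bounds of Theorems 3.1 and 3.2 still hold, with $N=\sum N_j$ and $k=\sum k_j$.

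### 4.1 A Family of Hard States

Let $d\ge4$ and $\alpha=64\gamma\le1/8$. For a sign vector $s=(s_Q)_{Q\ne I}$, define

$$G_s=\frac1d\sum_{Q\ne I}s_QQ,\qquad\rho_s=\frac{I+\alpha G_s}{d}.$$

Call $s$ *good* if $\|G_s\|_\infty\le8$. In that case $\rho_s$ is a state, and Proposition 4.1 applies with $\lambda=\alpha/d$ and $b=8\alpha$. Its conclusion becomes

$$N\ge\Omega\!\left(\frac{d\ln L}{\gamma^2}\right)\cdot\frac{e^{-O(\gamma k/\ln L)}}{1+k/\ln L}. \tag{3}$$

We write $\Delta(s,s')$ for Hamming distance.

**Lemma 4.3.**

*(i) A uniform $s$ is good with probability at least $1-e^{-3d}$.*

*(ii) For good $s,s'$, we have $\|\rho_s-I/d\|_1\ge\gamma$ and $\|\rho_s-\rho_{s'}\|_1\ge16\gamma\,\Delta(s,s')/d^2$.*

*(iii) A Hamming ball of radius $d^2/8$ contains at most an $e^{-d^2/7}$ fraction of the good vectors.*

*Proof.* (i) For a unit vector $v$, the quantity $\langle v|G_s|v\rangle$ is a sum of independent signs whose squared coefficients total at most $1/d$. By Hoeffding's inequality, its absolute value exceeds $4$ with probability at most $2e^{-8d}$. The unit sphere has a $\frac14$-net of size at most $9^{2d}$, and $\|G_s\|_\infty$ is at most twice the maximum of $|\langle v|G_s|v\rangle|$ over this net. Finally, $2\cdot9^{2d}e^{-8d}\le e^{-3d}$.

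(ii) Apply $\|A\|_1\ge\|A\|_2^2/\|A\|_\infty$, using $\|G_s\|_2^2=(d^2-1)/d$ and $\|G_s-G_{s'}\|_2^2=4\Delta(s,s')/d$.

(iii) The radius is at most $(d^2-1)/6$. By Hoeffding's inequality, the ball has uniform measure at most $e^{-2(d^2-1)/9}\le e^{-d^2/6}$. Dividing by $1-e^{-3d}$ gives the claim. ∎

### 4.2 Mixtures of Hard States

Each $\rho_s$ can be distinguished from $I/d$ with $O(d/\alpha^2)$ copies when $s$ is known. For testing, we need the stronger fact that their mixture remains hidden for longer.

**Lemma 4.4.** *Let $N\le d^{3/2}/(10\alpha^2)$. For every state $\omega$ of $N$ registers, the density $f'=\mathbb E[f_{\omega,\rho_s}\mid s\text{ good}]$ satisfies $\|f'-1\|_2<1/5$.*

*Proof.* First consider $\bar f=\mathbb E_sf_{\omega,\rho_s}$, where $s$ ranges over all sign vectors and $f_{\omega,\rho_s}$ is defined by (1). A term $\mathbf Q$ survives this average only if every non-identity Pauli occurs in it an even number of times. If it has $2j$ non-identity entries, its Fourier coefficient is $(\alpha/d)^{2j}\operatorname{Tr}(\omega\mathbf Q)$. Moreover, those entries can be paired into a matching $\mu$ of $j$ edges, with equal Paulis at the two ends of each edge.

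For a matching $\mu$, let $\mathrm{col}_\omega(\mu)$ be the collision probability of the Bell measurements on its edges, in the state $\omega$. By Fact 1 and Parseval's identity,

$$\sum_{(Q_e)\in\mathcal P^{\mu}}\operatorname{Tr}\Big(\omega\prod_{e\in\mu}Q_e^{\,e}\Big)^2=d^{2|\mu|}\,\mathrm{col}_\omega(\mu).$$

Setting $c_j=\sum_{|\mu|=j}\mathrm{col}_\omega(\mu)$, we obtain

$$\|\bar f\|_2^2\le\sum_{j\ge0}(\alpha^4/d^2)^j\,c_j. \tag{4}$$

We next bound $c_1$ for an arbitrary state $\sigma$ of at most $N$ registers. Let $\Pi_{il}$ project onto the likeliest Bell outcome of the pair $\{i,l\}$, so that $\mathrm{col}_\sigma(\{i,l\})\le\operatorname{Tr}(\sigma\Pi_{il})$. For fixed $i$, the operator $\sum_l\Pi_{il}$ has the same norm as the block matrix $(\Pi_{il}\Pi_{il'})_{l,l'}$. By Fact 4, this norm is at most $1+N/d$. Summing over $i$ gives

$$\sum_e\mathrm{col}_\sigma(e)\le K:=\tfrac N2\left(1+\tfrac Nd\right).$$

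Now suppose the measurements on $\mu$ give outcome $o$ with probability $\pi_o$ and leave the other registers in the state $\omega_o$. For an edge $e$ disjoint from $\mu$,

$$\mathrm{col}_\omega(\mu\cup\{e\})=\sum_o\pi_o^2\,\mathrm{col}_{\omega_o}(e).$$

Summing over $e$ and $\mu$ gives $(j+1)c_{j+1}\le Kc_j$, and hence $c_j\le K^j/j!$. By (4), $\|\bar f\|_2^2\le\exp(K\alpha^4/d^2)$. The exponent is at most $\alpha^2/(20\sqrt d)+1/200<0.006$. Since $\bar f$ has mean $1$, it follows that $\|\bar f-1\|_2<1/10$.

It remains to remove the vectors that are not good. By (1), the norm $\|f_{\omega,\rho_s}-1\|_2$ does not depend on $s$. Evaluating it at a good $s$ and using Proposition 4.2 bounds it by $(1+\alpha^2/d)^{N/2}\le e^{\sqrt d/20}$. Lemma 4.3(i) now gives

$$\|f'-1\|_2\le\frac{1/10+e^{-3d}e^{\sqrt d/20}}{1-e^{-3d}}<\frac15 .\qquad∎$$

### 4.3 An Auxiliary State That Reveals Signs

Let $N=2(n+r)+1$, and let $V\subset\mathbb F_2^N$ be the subspace of even-weight vectors. The dot product is alternating on $V$. It is also non-degenerate there, because $V^\perp=\{0,\mathbf 1\}$ and $\mathbf 1\notin V$.

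Choose a uniformly random symplectic basis of $V$. Its first $n$ pairs define a linear map $\varphi:\mathcal P\to V$ with

$$\varphi(Q)\cdot\varphi(Q')=[Q,Q'].$$

Let $D$ be the span of the first vectors of the remaining $r$ pairs. It has dimension $r$ and is orthogonal to itself, to $\mathbf 1$ and to the image of $\varphi$. Define

$$D_Q=D+\{0,\ \mathbf 1+\varphi(Q)\}.$$

**Lemma 4.5 (Commutation).** *The operators $Q^S$, for $Q\in\mathcal P$ and $S\in D_Q$, all commute. A stabilizer state that is a common eigenvector can be found and prepared in time $\mathrm{poly}(N)$.*

*Proof.* The operators $Q^S$ and $Q'^{S'}$ commute exactly when $[Q,Q']\,(S\cdot S')=0$. If either vector lies in $D$, then $S\cdot S'=0$. Otherwise $S\cdot S'=1+[Q,Q']$, and the product vanishes again.

Up to phases, the operators with $S\in D$ are generated by letting $Q$ and $S$ range over bases. The binary label of $Q^{\mathbf 1+\varphi(Q)}$ is a polynomial of degree at most two in the $2n$ bits of $Q$. Its values are therefore spanned by its values on inputs of Hamming weight at most two. This gives polynomially many generators, which we extend to a maximal commuting set by linear algebra. ∎

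We call $(S\cdot v)_{S\in D_Q}$ the *$Q$-syndrome* of a vector $v\in\mathbb F_2^N$.

**Lemma 4.6 (Hashing).** *For every $Q$, two fixed distinct vectors have the same $Q$-syndrome with probability at most $2^{-r}$.*

*Proof.* Let $w\neq0$ be their sum. If $w=\mathbf 1$, the syndromes always differ, because $\mathbf 1+\varphi(Q)$ has odd weight. Otherwise one of $w$ and $w+\mathbf 1$ is a nonzero element of $V$, and equal syndromes force it to be orthogonal to $D$. The symplectic group is transitive on $V\setminus\{0\}$, so this has probability $(2^{N-1-r}-1)/(2^{N-1}-1)\le2^{-r}$. ∎

The next lemma shows why the odd set must vary with $Q$.

**Lemma 4.7 (A Fixed Odd Set).** *If $|S|$ is odd, then $\sum_{Q\ne I}\operatorname{Tr}(\omega Q^S)^2\le d-1$ for every state $\omega$.*

*Proof.* With $Q=I$ included, the sum is the expectation of $\sum_QQ^S\otimes Q^S$ in $\omega\otimes\omega$. Let $j=2|S|$. This operator is a tensor product of $n$ factors of the form $I+X^{\otimes j}+Y^{\otimes j}+Z^{\otimes j}$. Since $j\equiv2\pmod4$, the operators $X^{\otimes j}$ and $Z^{\otimes j}$ commute and their product is $-Y^{\otimes j}$. The eigenvalues of each factor are thus $1+a+a'-aa'=\pm2$, for $a,a'\in\{\pm1\}$. So the operator has norm $d$. ∎

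### 4.4 Proof of Main Theorems

*Proof of Theorem 3.1.* It suffices to treat $d=B$. For larger $d$, tensor all states and observables with $|0\cdots0\rangle\langle0\cdots0|$. A protocol for the padded instance gives one for the original, since the server can perform the Bell measurements on the padding qubits and report their outcomes.

By Lemma 4.3(iii), we can greedily choose good vectors $s_1,\dots,s_M$ at pairwise distance greater than $d^2/8$. Let $O_j=G_{s_j}/8$. Then $\|O_j\|_\infty\le1$ and $\operatorname{Tr}(O_j^2)\le d$. For $i\ne j$,

$$\operatorname{Tr}(O_j\rho_{s_j})-\operatorname{Tr}(O_i\rho_{s_j})=\frac{\alpha\,\Delta(s_i,s_j)}{4d^2}>2\gamma .$$

So in any correct output for $\rho_{s_j}$, the $j$th estimate is strictly the largest. Each output is therefore correct for at most one $j$, and (3) applies with $L=M$.

The upper bound is the guarantee of [BMS25] for an exact state $3$-design, with failure probability $1/(3M)$ per observable. ∎

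*Proof of Theorem 3.2.* Draw $s$ uniformly from the good vectors. If one output is correct for both $s$ and $s'$, then $\|\rho_s-\rho_{s'}\|_1\le2\gamma$. By Lemma 4.3(ii), this implies $\Delta(s,s')\le d^2/8$. By Lemma 4.3(iii), we may apply (3) with $L=e^{d^2/7}$, which gives the lower bound. If $N\le d^{3-\eta}$ and $\gamma$ is fixed, then $g_\gamma(k/d^2)=O(d^{-\eta})$, and so $k/d^2=\Omega(n)$.

With an exact design, the snapshots of [BMS25] are unbiased and have the form $(d+1)|\psi\rangle\langle\psi|-I$. Their squared Frobenius norm is $d^2+d-1$. Their average $\sigma$ thus satisfies $\mathbb E\|\sigma-\rho\|_1^2\le d(d^2+d)/N$, so $O(d^3/\gamma^2)$ copies suffice.

Finally, with $k=2nN$ the client can teleport every copy to the server by Fact 3. The server then runs the algorithm of [OW16], which performs tomography from $N=O(d^2/\gamma^2)$ copies. ∎

*Proof of Theorem 3.3.* Suppose $N\le d^{3/2}/(10\alpha^2)$. For each key, apply Lemma 4.4 with $\omega=\zeta_\kappa^T$. The outcome distributions for $I/d$ and for a random good $\rho_s$ are within total variation distance $1/10$. By Lemma 4.3(ii), a tester must distinguish them with advantage at least $1/3$, a contradiction. ∎

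*Proof of Theorem 3.4.* (a) Let $\theta'=(\theta+\theta_*)/2$ and $\beta=h\big((1-\theta')/2\big)<1/2$. We may assume $\gamma\le\theta-\theta'$. Use the state of Lemma 4.5, and let the key specify both the symplectic basis and the state. The key then determines the eigenvalue $(-1)^{z(Q,S)}$ of $(Q^T)^S$ for every $S\in D_Q$.

Fix $Q\neq I$, and compute $y_i=[P_i,Q]$ from the Bell outcomes. By Fact 1, $y_i$ is the outcome of measuring $Q\otimes Q^T$ on the $i$th pair. Hence $y$ is distributed as $x+x'$, where $x$ records measurements of $Q$ on the copies and $x'$ records measurements of $Q^T$ on the auxiliary registers.

For $S\in D_Q$ we have $S\cdot x'=z(Q,S)$. The computable string

$$\big(S\cdot y+z(Q,S)\big)_{S\in D_Q}$$

is therefore distributed as the $Q$-syndrome of $x$. The bits of $x$ are independent of each other and of the key, and $\mathbb E(-1)^{x_i}=\operatorname{Tr}(Q\rho)$.

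For $v\in\mathbb F_2^N$, let $\operatorname{avg}(v)=1-2|v|/N$. Call $v$ *extreme* if $|\operatorname{avg}(v)|\ge\theta'$. There are at most $2^{1+\beta N}$ extreme vectors. The decoder looks for an extreme $v$ with the observed syndrome and outputs $\operatorname{avg}(v)$. If there is none, it reports that the value is small.

Suppose that $\operatorname{avg}(x)$ is within $\gamma$ of $\operatorname{Tr}(Q\rho)$, and that no extreme $v\ne x$ has the same syndrome as $x$. If $x$ is extreme, the decoder outputs $\operatorname{avg}(x)$. Otherwise it reports a small value, and indeed $|\operatorname{Tr}(Q\rho)|<\theta'+\gamma\le\theta$.

By Hoeffding's inequality, Lemma 4.6 and a union bound over $Q$, the total failure probability is at most

$$4^n\left(2e^{-N\gamma^2/2}+2^{\,1+\beta N-r}\right),\qquad r=\tfrac{N-1}2-n .$$

Since $\beta<1/2$, this is at most $\delta$ for the stated $N$.

(b) For every $Q\ne I$, the protocol distinguishes the states $\rho_\pm=(I\pm Q)/d$ with advantage at least $1/3$. Fix a key and a block, and let $\omega$ be the transpose of the block's state. By (1), the total variation distance between the block's two outcome distributions is at most

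$$\tfrac12\|f_{\omega,\rho_+}-f_{\omega,\rho_-}\|_2=\Big(\sum_{|S|\text{ odd}}\operatorname{Tr}(\omega Q^S)^2\Big)^{1/2},$$

where $S$ ranges over subsets of the block. By Lemma 4.7 and Jensen's inequality, the average of this quantity over $Q\ne I$ is at most $\big(2^{\ell-1}/(d+1)\big)^{1/2}\le2^{(\ell-n)/2}$.

Given the key, the blocks are independent, and there are at most $N$ of them. Summing over the blocks and averaging over the key gives $1/3\le N\,2^{(\ell-n)/2}$. ∎

## A Clifford Circuits as Protocols

**Lemma A.1.** *A circuit as in Corollary 3.5 can be simulated by an $(N,2t+u)$-protocol.*

*Proof.* The server hands over halves of $|\Phi\rangle$. By Fact 3, it then holds $\rho_{\mathbf P}$ for a $\mathbf P$ known to the client. It prepares the ancilla and runs the circuit. We maintain the invariant that its state equals the ideal state up to a Pauli operator, the *frame*, which the client knows.

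- For a Clifford gate, the client updates the frame without communication.
- Before any other single-qubit gate, she sends the two bits of the frame on that qubit, and the server undoes that Pauli.
- After a measurement, the server reports the raw outcome, and the client computes the ideal outcome from the frame. If later operations depend on it, she sends this one bit back.

The client ends up with all the ideal outcomes and performs the post-processing. ∎

Corollary 3.5 follows from Lemma A.1 and Theorem 3.2.
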